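\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eb}{\bar{\varepsilon}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}

\title{Data-Driven Output Regulation Without Nonresonance:\\ A Polytope Dichotomy for Stable Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how far the hypotheses of data-driven predictive output regulation with an incremental-input penalty can be relaxed. The existing guarantees require a square plant, nonresonance at all $T$-th roots of unity, where $T$ is the period of the exosignal, and a steady-state input in the interior of the constraint set. For Schur stable linear plants and a compact convex input set, we prove that these three hypotheses can be removed together if and only if the set is a polytope. For a polytope, every sufficiently long horizon gives global exponential regulation whenever some admissible input regulates the plant. For every other compact convex set, there is a finite impulse response plant that can be regulated, but whose closed loop has an equilibrium with nonzero error at every horizon. For stable plants that can be regulated, the root-mean-square error at horizon $L$ is always $O(1/L)$, and an input margin $r$ makes a horizon of order $1/r$ sufficient for exact regulation. Both orders are optimal in the worst case over convex sets. Bounded output noise adds an error linear in the noise bound. This robust guarantee does not extend to unstable plants. We give a second-order example that violates only nonresonance, at a root of unity outside the exosystem spectrum. With a small input weight and sufficiently rich data, arbitrarily small noise makes its output diverge at every horizon $L\ge2$.
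\end{abstract}

\section{Introduction}

Model predictive control (MPC) can regulate an output without being told which steady state achieves regulation. K\"ohler, M\"uller, and Allg\"ower \cite{kohler2022} showed this for $T$-periodic exosignals. Their controller has no terminal conditions and penalizes only the output error and the input increment $u_t-u_{t-T}$. Liu, Wang, and Xie \cite{liu2026} recently obtained a data-driven predictive control (DDPC) version by extending the fundamental lemma \cite{willems2005} to exosignals of known phase. They proved exponential stability with exact data and practical stability with noisy data.

Besides minimality of the plant and solvability of the regulation problem, the guarantees in \cite{liu2026} rest on three hypotheses.
\begin{itemize}
\item[(H1)] The plant has as many inputs as outputs.
\item[(H2)] The matrix $\left[\begin{smallmatrix}A-\lambda I&B\\C&0\end{smallmatrix}\right]$ has full row rank whenever $\lambda^T=1$.
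\item[(H3)] The steady-state input keeps a positive distance from the boundary of the constraint set.
\end{itemize}
None of them is necessary for regulation to be possible. They exclude redundant actuators, zeros at harmonics that the exosignal does not contain, and operation at the actuator limits. The first two are imposed to make the regulated steady state unique and detectable from the cost \cite[Remarks 3 and 5]{liu2026}. This leaves open whether the controller itself needs them.

The available theory does not settle this question. The analyses of MPC without terminal conditions in \cite{grimm2005,kohler2022,kohler2023} assume that the optimal cost is controlled by a detectable state measure. If the ratio of the two is at most $\gamma$, the sufficient horizon has order $\gamma^2$ in \cite[Theorem 1]{kohler2022} and $\gamma\log\gamma$ in \cite[Theorem 3]{kohler2023}. Without (H1)--(H3), the existence of such a bound is part of the question. MPC with artificial references \cite{limon2024,brandle2026} handles families of steady states, but it changes the optimization problem. For noisy data, \cite{berberich2022} reduces robust DDPC to nominal MPC with an input disturbance. That reduction gives a class-$\mathcal K_\infty$ bound for polytopic constraints under a constraint qualification.

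Three difficulties appear when the hypotheses are removed. First, the zero-output periodic inputs form an affine space, and the closed loop may move along this space to the boundary of the constraint set. Second, near a curved boundary, a small output error may require a large change of input. Third, noise can sustain the motion along the affine space. We show that the first difficulty is harmless for stable plants, whereas the other two can defeat the controller at every horizon. Table~\ref{tab:comparison} summarizes the results.

\begin{table}[h]
\centering
\caption{Results for the incremental-input regulator. A check mark indicates a hypothesis that is assumed, or that holds in the counterexample.}
\label{tab:comparison}
\begin{tabular}{lllcccl}
\hline
& Plant & Input set & (H1) & (H2) & (H3) & Conclusion\\
\hline
\cite{liu2026} & stable or unstable & compact & $\checkmark$ & $\checkmark$ & $\checkmark$ & regional regulation\\
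Theorem~\ref{thm:nominal} & stable & polytope & -- & -- & -- & global regulation\\
Theorem~\ref{thm:nominal} & stable & convex & $\checkmark$ & $\checkmark$ & -- & global regulation\\
Theorem~\ref{thm:nominal} & stable & convex & -- & -- & $\checkmark$ & global regulation\\
Theorem~\ref{thm:offset} & stable & any convex non-polytope & -- & $\checkmark$ & -- & offset at every horizon\\
Theorem~\ref{thm:offset} & stable & any convex non-polytope & $\checkmark$ & -- & -- & offset at every horizon\\
Theorem~\ref{thm:burst} & unstable & interval & $\checkmark$ & -- & $\checkmark$ & divergence under small noise\\
\hline
\end{tabular}
\end{table}

The paper makes three contributions, all for the unmodified controllers of \cite{liu2026}.
\begin{itemize}
\item[c1)] For stable plants, (H1)--(H3) can be dropped together exactly when the compact convex input set is a polytope (Corollary~\ref{cor:dichotomy}).
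\item[c2)] For stable plants that can be regulated, the root-mean-square error is $O(1/L)$, and exact regulation holds from a horizon of order $1/r$ if the input margin is $r$. Examples match both orders in the worst case over convex sets (Theorem~\ref{thm:nominal} and Proposition~\ref{prop:sharp}).
\item[c3)] Under bounded noise, these guarantees hold up to an error linear in the noise bound. For unstable plants, (H2) cannot be weakened to nonresonance on the exosystem spectrum in the robust theorem of \cite{liu2026} (Theorems~\ref{thm:robust} and \ref{thm:burst}).
\end{itemize}

\emph{Notation.} Vectors carry the Euclidean norm, matrices carry the induced norm, and $\|x\|_P^2=x^\top Px$. The pseudoinverse of $H$ is $H^\dagger$. A superscript $T$ denotes a power, and $\top$ denotes transposition. A $T$-periodic sequence is identified with one period, over which its norm is taken. A polytope is the convex hull of finitely many points. The symbol $c$ denotes a positive constant that may change from line to line. Unless stated otherwise, it depends only on the plant matrices $A,B,C$, the weights $Q,R$, and the period $T$.

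\section{DDPC for LTI Systems with Periodic Exosignals}

We recall the setting of \cite{liu2026}. The plant and exosystem are
\begin{equation}\label{eq:sys}
w_{t+1}=Sw_t,\qquad x_{t+1}=Ax_t+Bu_t+Ew_t,\qquad y_t=Cx_t+Fw_t,
\end{equation}
with $x_t\in\R^n$, $u_t\in\U\subset\R^m$, and regulation error $y_t\in\R^p$. No relation between $m$ and $p$ is imposed. The following assumption holds throughout.

\begin{assumption}[Standing conditions]\label{as:standing}
The pair $(A,B)$ is controllable, $(A,C)$ is observable with observability index $\iota$, and $S^T=I$. The set $\U$ is nonempty, compact, and convex, with diameter $D$.
\end{assumption}

Both offline and online, $w_t=\mathcal L\M(t)$ for one unknown matrix $\mathcal L$ and a known $T$-periodic basis signal $\M$. Let $H_u$ and $H_y$ be the Hankel matrices of depth $L+\iota$ of the offline input and output. Let the columns of $H_x$ and $H_\M$ be the states and basis vectors at the start of the corresponding windows. The data are always assumed to be persistently exciting in the sense of \cite[Definition 1]{liu2026}, that is,
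\begin{equation}\label{eq:pe}
H:=\col(H_x,H_u,H_\M)\quad\text{has full row rank}.
\end{equation}
If $H_\M g=\M(t-\iota)$, superposition shows that $H_yg$ is the output of \eqref{eq:sys} on $[t-\iota,t+L-1]$ for the initial state $H_xg$ and the input $H_ug$. By \eqref{eq:pe}, every trajectory on this interval has this form \cite[Theorem 1]{liu2026}.

For $Q,R\succ0$, the nominal DDPC solves
\begin{subequations}\label{eq:nominal}
\begin{align}
\min_{\bar u,\bar y,g}\quad&\sum_{k=0}^{L-1}\|\bar y_k\|_Q^2+\|\bar u_k-\bar u_{k-T}\|_R^2\label{eq:cost}\\
{\rm s.t.}\quad&H_yg=\bar y_{[-\iota,L-1]},\quad H_ug=\bar u_{[-\iota,L-1]},\quad H_\M g=\M(t-\iota),\\
&\bar y_k=y_{t+k},\ \ \bar u_k=u_{t+k}\quad(k<0),\qquad\bar u_k\in\U\quad(0\le k<L),
\end{align}
\end{subequations}
and applies $u_t=\bar u_0^*$. By observability, $\bar y$ is the true response to $\bar u$. Hence \eqref{eq:nominal} minimizes a strongly convex quadratic $J(\bar u)$ over $\U^L$, and our nominal results also apply to the model-based scheme of \cite{kohler2022} for linear plants with input constraints. The loop is closed at $t=0$, and all earlier inputs lie in $\U$.

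\section{Nominal DDPC Without Nonresonance}

This section first bounds the horizon and the error in terms of the geometry of $\U$. It then shows that exact regulation can fail for every non-polytope.

\subsection{Problem Formulation}

\begin{assumption}[Stable plant]\label{as:stable}
The matrix $A$ is Schur.
\end{assumption}

Every $T$-periodic input $v$ then has a unique $T$-periodic state response $x^v$. Let $\mathcal V\subset\R^{mT}$ be the affine space of those $v$ whose periodic response has zero output.

\begin{definition}
A \emph{regulator input} is an element $v$ of $\mathcal V\cap\U^T$. It has \emph{margin} $r$ if $\U$ contains the ball of radius $r$ around each $v_t$. The \emph{regulator set} $\mathcal A_t$ consists of the pairs $(x_t^v,v_{[t-T,t-1]})$ over all regulator inputs $v$. We write $d_t$ for the distance of $(x_t,u_{[t-T,t-1]})$ from $\mathcal A_t$.
\end{definition}

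\begin{assumption}[Solvability]\label{as:solvable}
A regulator input exists.
\end{assumption}

\begin{remark}
For stable plants, Assumption~\ref{as:solvable} is necessary for any controller. Suppose that an admissible input achieves $y_t\to0$. The averages $N^{-1}\sum_{j<N}(x_{t+jT},u_{t+jT})$, $0\le t\le T$, are bounded. Any limit point as $N\to\infty$ is a periodic trajectory with zero output and inputs in $\U$.
\end{remark}

\begin{problem}\label{prob}
Determine the sets $\U$ for which Assumptions~\ref{as:standing}--\ref{as:solvable} alone guarantee that \eqref{eq:nominal}, with a suitable horizon, achieves $y_t\to0$ from every initial condition.
\end{problem}

The relevant geometric quantity is the least $\kappa\in[1,\infty]$ such that
\begin{equation}\label{eq:kappa}
\dist(u,\mathcal V\cap\U^T)\le\kappa\dist(u,\mathcal V)\qquad\text{for all }u\in\U^T.
\end{equation}
The next lemma applies the classical error bounds of Hoffman \cite{hoffman1952} and Robinson \cite{robinson1975}.

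\begin{lemma}\label{lem:kappa}
Let Assumptions~\ref{as:standing}--\ref{as:solvable} hold.
\begin{itemize}
\item[(i)] If $\U$ is a polytope, then $\kappa$ has a finite bound independent of $E$, $F$, and the exosignal.
\item[(ii)] If some regulator input has margin $r>0$, then $\kappa\le1+\sqrt TD/r$.
\item[(iii)] If (H1) and (H2) hold, then $\kappa=1$.
\end{itemize}
\end{lemma}
\begin{proof}
Hoffman's theorem bounds the distance to the nonempty solution set of a finite system of linear equalities and inequalities by a constant times the constraint violation. The constant depends only on the coefficient matrix. Describe $\mathcal V$ using the orthogonal projector onto its normal space, which depends only on $(A,B,C,T)$. This gives (i).

For (ii), let $v$ have margin $r$, let $u'$ be the projection of $u\in\U^T$ onto $\mathcal V$, and suppose $\rho:=\|u-u'\|>0$. The point
\[
u'':=\frac{ru'+\rho v}{r+\rho}=\frac{r}{r+\rho}\,u+\frac{\rho}{r+\rho}\Big(v+\frac r\rho(u'-u)\Big)
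\]
belongs to $\mathcal V\cap\U^T$, and $\|u''-u'\|\le\rho\|u'-v\|/r\le\rho\sqrt TD/r$.

In (iii), the transfer matrix is invertible at all $T$-th roots of unity, so $\mathcal V$ is a single point.
\end{proof}

\subsection{Auxiliary Error System}

Fix a regulator input $v$ and put
\[
z_t=x_t-x_t^v,\qquad e_t=u_t-v_t,\qquad\zeta_t=e_{[t-T,t-1]},\qquad\chi_t=(z_t,\zeta_t).
\]
The input constraint becomes $e_t\in\U-v_t$. These sets are convex, are $T$-periodic in $t$, and contain zero. The state $\chi_t$ obeys a linear time-invariant system with input $\Delta_t=e_t-e_{t-T}$ and output $y_t=Cz_t$. The stage cost is $\ell_t=\|y_t\|_Q^2+\|\Delta_t\|_R^2$.

Let $\pi(\zeta)$ be the value of $z$ produced by repeating $\zeta$ throughout the past. The subspace $\mathcal Z:=\mathcal V-v$ is invariant under time shifts. Define the positive semidefinite quadratic form
\begin{equation}\label{eq:sigma}
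\sigma(\chi):=\|z-\pi(\zeta)\|^2+\dist(\zeta,\mathcal Z)^2.
\end{equation}
By \eqref{eq:kappa},
\begin{equation}\label{eq:compare}
\|y_t\|^2\le c\,\sigma(\chi_t),\qquad\sigma(\chi_t)\le c\,d_t^2,\qquad d_t^2\le c\,\kappa^2\sigma(\chi_t),
\end{equation}
where the last bound is used only for finite $\kappa$.

\begin{lemma}\label{lem:detect}
Let $\nu=n+mT$. There are a quadratic form $W$ and a constant $\epsilon_o>0$, depending only on $(A,B,C,Q,R,T)$, such that $\sigma/c\le W\le c\sigma$ and every trajectory satisfies
\begin{align}
W(\chi_{k+1})&\le W(\chi_k)-\epsilon_o\sigma(\chi_k)+\ell_k,\label{eq:W}\\
\sigma(\chi_{k+\nu})&\le c\,(\ell_k+\dots+\ell_{k+\nu-1}).\label{eq:obs}
\end{align}
\end{lemma}
\begin{proof}
For $\Delta\equiv0$, the output is the periodic response to $\zeta$ plus the decaying term $CA^k(z-\pi(\zeta))$. It vanishes identically if and only if both parts vanish, that is, if and only if $\sigma(\chi)=0$. Thus $\ker\sigma$ is the unobservable subspace. The quotient system is observable, has dimension at most $\nu$, and carries the norm $\sqrt\sigma$. This proves \eqref{eq:obs}. Choose an output injection that makes the quotient system Schur, and a quadratic Lyapunov function for the resulting matrix. Young's inequality and a rescaling give \eqref{eq:W}.
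\end{proof}

\subsection{Closed-Loop Guarantees}

Write $V_L(\chi)$ for the optimal cost, suppressing its periodic dependence on time. The following estimates use convexity in place of (H1)--(H3).

\begin{lemma}\label{lem:plan}
Under Assumptions~\ref{as:standing}--\ref{as:solvable}, let $\chi_0^*,\dots,\chi_L^*$ be the optimal prediction from $\chi_0^*=(z_0,\zeta_0)$, where the past inputs are admissible. For every $L\ge1$,
\begin{align}
V_L(\chi_0^*)&\le c\min\{\kappa,L\}\,\sigma(\chi_0^*),\label{eq:value}\\
\sigma(\chi_L^*)&\le c\min_{0\le j\le L}\sigma(\chi_j^*),\label{eq:terminal}\\
\sigma(\chi_L^*)&\le c\,(D+\|z_0\|)^2/L^2.\label{eq:decay}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:plan}.
\end{proof}

\begin{theorem}[Nominal guarantees]\label{thm:nominal}
Under Assumptions~\ref{as:standing}--\ref{as:solvable}, there is a constant $c$, depending only on $(A,B,C,Q,R,T)$, such that the closed loop of \eqref{eq:nominal} has the following properties from every initial condition.
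\begin{itemize}
\item[(i)] If $\kappa<\infty$ and $L\ge c\kappa$, then
\begin{equation}\label{eq:exp}
d_t\le c\,\kappa^{3/2}e^{-t/(c\kappa)}d_0.
\end{equation}
Moreover, $y_t\to0$ and $u_t-v_t'\to0$ exponentially for some regulator input $v'$.
\item[(ii)] For every $L\ge1$, whether or not $\kappa$ is finite,
\begin{equation}\label{eq:rms}
\limsup_{N\to\infty}\Big(\frac1N\sum_{t=0}^{N-1}\|y_t\|^2\Big)^{1/2}\le\frac{cD}{L}.
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
As in \cite{grimm2005,kohler2022}, let $Y=V_L+W$. Shift the optimal plan and append the input from one period earlier. The new last stage costs $\|y_L^*\|_Q^2\le c\sigma(\chi_L^*)$. Together with \eqref{eq:W}, this gives
\begin{equation}\label{eq:key}
Y(\chi_1^*)\le Y(\chi_0^*)-\epsilon_o\sigma(\chi_0^*)+c\,\sigma(\chi_L^*).
\end{equation}
Summing \eqref{eq:W} along the plan and using \eqref{eq:value} yields
\[
\epsilon_o\sum_{j<L}\sigma(\chi_j^*)\le Y(\chi_0^*)\le c\kappa\,\sigma(\chi_0^*).
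\]
By \eqref{eq:terminal}, the last term of \eqref{eq:key} is at most $c\kappa\sigma(\chi_0^*)/L$. It is therefore at most $\epsilon_o\sigma(\chi_0^*)/4$ once $L/\kappa$ exceeds a constant. In that case $Y$ contracts by the factor $1-1/(c\kappa)$ at each step, and \eqref{eq:compare} gives \eqref{eq:exp} and the decay of $y_t$. Since $\|\Delta_t\|_R^2\le Y(\chi_t)$, the input converges exponentially to a periodic sequence, which must be a regulator input.

For (ii), stability of $A$ gives $\limsup_t\|z_t\|\le cD$. Insert \eqref{eq:decay} into \eqref{eq:key}, average over time, and use $Y\ge0$ and \eqref{eq:compare}.
\end{proof}

By Lemma~\ref{lem:kappa}, part (i) covers the three positive cases in Table~\ref{tab:comparison}. For a polytope, one horizon serves all initial conditions and all $T$-periodic exosignals that can be regulated. No input-allocation rule is needed, because the closed loop selects a regulator input itself.

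\subsection{Offsets for Non-Polytopic Constraints}

For two affine functions $f,s:\R^m\to\R$, consider the single-output plant
\begin{equation}\label{eq:fir}
y_{t+1}=f(u_t)-s(u_t)+s(u_{t-T}).
\end{equation}
A minimal realization has the form \eqref{eq:sys} with nilpotent $A$, $E=0$, and a constant exosignal term $Fw_t=f(0)$. Its regulator inputs are the periodic sequences in $\U$ on which $f$ vanishes. When $f>0$, increasing $s$ lowers the output for one step. If this increase raises $f$ by sufficiently little, a finite horizon favors it. The next result makes this mechanism precise.

\begin{proposition}\label{prop:cap}
Apply \eqref{eq:nominal} to \eqref{eq:fir} with $L\ge2$, and put $K=\lceil(L-1)/T\rceil$. The closed loop is $u_t=\Phi(u_{t-T})$ for a continuous map $\Phi:\U\to\U$. Let $q\in\U$ satisfy $f(q)\ge0$, and define
\[
s_*:=s(q)-(K+1)f(q),\qquad\mathbb K:=\{u\in\U:\ s(u)\ge s_*\}.
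\]
There is a matrix $M\succ0$ such that
\begin{equation}\label{eq:fejer}
\|\Phi(u)-q\|_M^2\le\|u-q\|_M^2-2f(u)\big(s_*-s(u)\big)
\end{equation}
for all $u\in\U$ with $f(u)\ge0$. If $f>0$ on $\mathbb K$, then the closed loop has an equilibrium $u_t\equiv u\in\mathbb K$ with $y_t\equiv f(u)>0$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:cap}.
\end{proof}

\begin{theorem}[Offset at every horizon]\label{thm:offset}
Let $\U\subset\R^m$ be compact and convex but not a polytope. Fix $T\ge1$, $p\in\{1,m\}$, and any weights $Q,R\succ0$. There is a plant with $p$ outputs, nilpotent $A$, and a constant exosignal that satisfies Assumptions~\ref{as:standing}--\ref{as:solvable} and has the following properties for every $L\ge2$.
\begin{itemize}
\item[(i)] The closed loop of \eqref{eq:nominal} has an equilibrium with nonzero output.
\item[(ii)] The regulator set is not Lyapunov stable.
\end{itemize}
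For $p=1$, the plant satisfies (H2). For $p=m$, it satisfies (H1) and its transfer matrix has full normal rank.
\end{theorem}
\begin{proof}
Klee \cite{klee1959} proved that a compact convex set is a polytope if all of its linear images in $\R^2$ are polytopes. Hence some planar image $\U'$ of $\U$ has infinitely many extreme points. This image has nonempty interior, and its extreme points accumulate at a boundary point.

Choose affine coordinates $(s,f)$ with origin at that point, such that $\U'$ is locally the epigraph of a convex function $\varphi$ defined near $s=0$. After a reflection, the extreme points accumulate from $s>0$. After a shear, $\varphi'(0+)=0$, so that $f\ge0$ on $\U'$. Moreover, $\varphi(s)>0$ for small $s>0$. Otherwise $\varphi$ would vanish on an interval $[0,s]$, whose interior carries no extreme point of the graph. Regard $s$ and $f$ as affine functions on $\R^m$. By convexity,
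\begin{equation}\label{eq:face}
\emptyset\ne\mathbb F:=\{u\in\U:\ f(u)=0\}\subset\{u:\ s(u)\le0\}.
\end{equation}

For $p=1$, take the plant \eqref{eq:fir}. It has a regulator input by \eqref{eq:face}. Its transfer matrix at a $T$-th root of unity $\lambda$ is $\lambda^{-1}\nabla f^\top\ne0$, so (H2) holds. Since $\varphi(s)/s\to0$ as $s\downarrow0$, for every $K$ there is a point $q\in\U$ with $s_*>0$. By \eqref{eq:face}, $f>0$ on $\mathbb K$, and Proposition~\ref{prop:cap} proves (i).

For (ii), let $v$ be the point of $\mathbb F$ nearest to $q$ in the norm $\|\cdot\|_M$. Start from the steady state of the constant input $u^0=v+\theta(q-v)$, where $\theta\in(0,1)$ is arbitrarily small, and put $u^{j+1}=\Phi(u^j)$. Suppose that $s(u^j)\le s_*/2$ for all $j$. Then \eqref{eq:fejer} gives $\sum_jf(u^j)<\infty$ and confines the iterates to
\[
\{u\in\U:\ \|u-q\|_M\le(1-\theta)\|v-q\|_M\}.
\]
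This compact set misses $\mathbb F$, so $f$ has a positive minimum on it, a contradiction. Hence some iterate has $s(u^j)>s_*/2$. Its distance from $\mathbb F$ is at least $s_*/(2\|\nabla s\|)$, independently of $\theta$.

For $p=m$, choose $P\in\R^{(m-1)\times m}$ such that $\col(\nabla f^\top,P)$ is nonsingular. Append the outputs $P(u_t-u_{t-T})$ to \eqref{eq:fir}, and multiply the output vector by $Q^{-1/2}$. The control law is that of \eqref{eq:fir} with output weight $1$ and input weight $R+P^\top P$. The regulator inputs are unchanged, so (i) and (ii) follow. The transfer matrix is nonsingular at all $\lambda\ne1$ sufficiently close to $1$.
\end{proof}

Theorems~\ref{thm:nominal} and \ref{thm:offset}, together with Lemma~\ref{lem:kappa}(i), solve Problem~\ref{prob}.

\begin{corollary}[Polytope dichotomy]\label{cor:dichotomy}
For any period $T$ and any nonempty compact convex set $\U$, the following statements are equivalent.
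\begin{itemize}
\item[(i)] The set $\U$ is a polytope.
\item[(ii)] For every system satisfying Assumptions~\ref{as:standing}--\ref{as:solvable} and all $Q,R\succ0$, every sufficiently long horizon makes the regulator set globally exponentially stable under \eqref{eq:nominal}.
\item[(iii)] For every such system and all $Q,R\succ0$, some horizon $L\ge2$ gives $y_t\to0$ from every initial condition.
\end{itemize}
\end{corollary}

\section{Robust DDPC Without Nonresonance}

\subsection{Robust DDPC}

Suppose that the offline and online outputs are measured as $\tilde y_t=y_t+\varepsilon_t$, where $\|\varepsilon_t\|_\infty\le\eb$. Let $\tilde H_y$ be the noisy output Hankel matrix. For $\lambda_g,\lambda_h>0$, the robust scheme of \cite{liu2026} is
\begin{subequations}\label{eq:robust}
\begin{align}
\min_{\bar u,\bar y,g,h}\quad&\sum_{k=0}^{L-1}\big(\|\bar y_k\|_Q^2+\|\bar u_k-\bar u_{k-T}\|_R^2\big)+\lambda_g\eb\|g-g_t^{\rm c}\|^2+\frac{\lambda_h}{\eb}\|h\|^2\\
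{\rm s.t.}\quad&\tilde H_yg=\bar y_{[-\iota,L-1]}+h,\quad H_ug=\bar u_{[-\iota,L-1]},\quad H_\M g=\M(t-\iota),\\
&\bar y_k=\tilde y_{t+k},\ \ \bar u_k=u_{t+k}\quad(k<0),\qquad\bar u_k\in\U\quad(0\le k<L).
\end{align}
\end{subequations}
For a fixed $\mu>0$, the center $g_t^{\rm c}$ minimizes $\|\tilde H_yg\|^2+\mu\|g\|^2$ subject to $H_\M g=\M(t-\iota)$ and $T$-periodicity of $H_ug$. Comparison with a fixed feasible vector for each phase shows that $g_t^{\rm c}$ is bounded uniformly in $t$ and $\eb\le1$, as in \cite[Proposition 5]{liu2026}.

\subsection{Main Results}

In this subsection, $c'$ denotes a constant that may depend on all problem data, including $L$ and the initial condition, but not on $t$, $\eb$, or the noise realization. Following \cite{berberich2022}, we treat the noise as an input disturbance acting on the nominal loop. Here the resulting bound is linear and holds for any compact convex set.

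\begin{lemma}\label{lem:noise}
Under Assumptions~\ref{as:standing} and \ref{as:stable}, let $0<\eb\le1$. At every time along the closed loop of \eqref{eq:robust}, the optimal input plan differs by at most $c'\eb$ from that of \eqref{eq:nominal} at the true state.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:noise}.
\end{proof}

\begin{theorem}[Robust guarantees]\label{thm:robust}
Under Assumptions~\ref{as:standing}--\ref{as:solvable}, let $0<\eb\le1$. Then \eqref{eq:robust} is always feasible. Its closed loop satisfies \eqref{eq:exp} and \eqref{eq:rms}, under the respective conditions of Theorem~\ref{thm:nominal}, with $c'\eb$ added to the right-hand sides.
\end{theorem}
\begin{proof}
Feasibility follows from \eqref{eq:pe}, since $h$ is free. The function $\sqrt Y$ is the minimum, over a set of plans independent of $\chi$, of the norm of a linear function of $\chi$ and the plan. It is therefore Lipschitz in $\chi$. Let $\chi_1^*$ be the nominal successor of $\chi_t$. Lemma~\ref{lem:noise} gives
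\[
\sqrt{Y(\chi_{t+1})}\le\sqrt{Y(\chi_1^*)}+c'\eb.
\]
By \eqref{eq:value}, \eqref{eq:terminal}, and \eqref{eq:key}, $Y(\chi_1^*)\le cL\sigma(\chi_t)$. Squaring and applying Young's inequality and \eqref{eq:key}, we obtain
\[
Y(\chi_{t+1})\le Y(\chi_t)-\tfrac34\epsilon_o\sigma(\chi_t)+c\,\sigma(\chi_L^*)+c'\eb^2.
\]
The two estimates of $\sigma(\chi_L^*)$ in the proof of Theorem~\ref{thm:nominal} now give the claims.
\end{proof}

\begin{remark}
The linear order cannot be improved by any controller. For $y_t=u_{t-1}+w$, the two constant exosignals $w=\pm\eb$ with noise $\varepsilon_t=-w$ produce identical measurements. For at least one of them, $\limsup_t|y_t|\ge\eb$.
\end{remark}

We next show that stability of the plant cannot be omitted. Consider
\begin{equation}\label{eq:unstable}
y_{t+1}=2y_t+u_t-u_{t-1},\qquad\U=[-1,1],\qquad S=-1,\quad T=2,\quad E=0,\quad F=0,
\end{equation}
with $x_t=(y_t,u_{t-1})$, $\iota=2$, and $\M(t)=(-1)^t$. This realization is minimal, and the regulator input $v=0$ has margin $1$. The only plant zero is $1$, so nonresonance holds on the spectrum of $S$. Of the hypotheses of \cite[Theorem 3]{liu2026}, only (H2) at $\lambda=1$ fails.

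\begin{theorem}[Divergence under arbitrarily small noise]\label{thm:burst}
Consider \eqref{eq:unstable} with $Q=1$ and $0<R\le1/9$. For every $L\ge2$ and $\lambda_h>0$, there are $\beta,\varepsilon_0>0$ with the following property. Suppose that the offline data are noise-free and
\begin{equation}\label{eq:rich}
\lambda_g\|H^\dagger\|^2\le\beta.
\end{equation}
Then, for every $\mu>0$ and $\eb\in(0,\varepsilon_0]$, some online noise bounded by $\eb$ drives the closed loop of \eqref{eq:robust} from rest to $y_t\to-\infty$. For every $\lambda_g>0$, there are data with inputs in $\U$ that satisfy \eqref{eq:rich}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:burst}.
\end{proof}

\begin{remark}[Role of the regularization center]
The noise moves the input along the zero-output direction until no authority is left to stabilize the plant. Loss of controllability at saturated steady states is well known \cite{limon2024}, and slow drift followed by a burst is familiar from adaptive control \cite{anderson1985}. In \eqref{eq:robust}, only the penalty around $g_t^{\rm c}$ opposes the drift. Condition \eqref{eq:rich} reflects that this penalty weakens as the data become richer.
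\end{remark}

\section{Examples Attaining the Bounds}

We now test the orders in Theorem~\ref{thm:nominal}. Take $m=2$ and the plant \eqref{eq:fir} with
\begin{equation}\label{eq:example}
f(u)=u^{(2)}-w,\qquad s(u)=u^{(1)},
\end{equation}
where $w$ is a constant exosignal. For fixed $T$, the matrices $A,B,C$ do not depend on $L$, $w$, or $\U$. Neither does the constant $c$ in Theorem~\ref{thm:nominal}. In each case below, $v=(0,w)$ is a regulator input.

\begin{proposition}[Lower bounds]\label{prop:sharp}
Let $L\ge2$ and $\vartheta=1/(2K+2)$, with $K=\lceil(L-1)/T\rceil$. For any weights, the closed loop of \eqref{eq:nominal} for \eqref{eq:example} has an equilibrium whose output $y$ satisfies the following bounds.
\begin{itemize}
\item[(i)] For the pentagon $\U=\{|u^{(1)}|\le1,\ \vartheta|u^{(1)}|\le u^{(2)}\le2\}$ and $w=\vartheta/4$, one has $y\ge\vartheta/4$. Here $D<3$, and $v$ has margin $\vartheta/8$.
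\item[(ii)] For the unit disc centered at $(0,1)$ and $0\le w\le\vartheta^2/16$, one has $y\ge\vartheta^2/16$. Here $v$ has margin $w$.
\item[(iii)] For $\U=\{|u^{(1)}|^\gamma\le u^{(2)}\le1\}$ with $\gamma>1$, and $w=0$, one has $y\ge2^{-\gamma}\vartheta^{\gamma/(\gamma-1)}$.
\end{itemize}
\end{proposition}
\begin{proof}
We apply Proposition~\ref{prop:cap}. In (i), take $q=(1,\vartheta)$. Then $s_*\ge1/2$, so $f\ge\vartheta/2-w$ on $\mathbb K$. The distance of $v$ from the lower edges is $w/\sqrt{1+\vartheta^2}\ge\vartheta/8$.

In (ii), take $q=(\vartheta,\vartheta^2)$, which gives $s_*\ge\vartheta/2$. Since $u^{(2)}\ge(u^{(1)})^2/2$ on the disc, $f\ge\vartheta^2/8-w$ on $\mathbb K$.

In (iii), take $q=(s_0,s_0^\gamma)$ with $s_0^{\gamma-1}=\vartheta$. Then $s_*=s_0/2$, so $f\ge(s_0/2)^\gamma$ on $\mathbb K$.
\end{proof}

Since $\vartheta\ge1/(2L)$, part (i) gives an offset of at least $1/(8L)$ despite a margin of $1/(16L)$. Thus, for every fixed period, the error order $1/L$ and the horizon order $1/r$ are optimal uniformly over convex sets of bounded diameter. By Lemma~\ref{lem:kappa}(ii), so is the horizon order $\kappa$. The pentagon depends on $L$. Part (iii), with large $\gamma$, shows that no exponent larger than one can replace that in \eqref{eq:rms}, even if the constant may depend on $\U$. Part (ii) shows that an ordinary Euclidean input bound can already cause an offset of at least a constant times $L^{-2}$.

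\section{Conclusions}

For stable linear plants with compact convex input constraints, the incremental-input DDPC solves every solvable periodic regulation problem with a suitable horizon exactly when the input set is a polytope. For general convex sets, the worst-case error has order $1/L$, and the worst-case horizon for exact regulation with margin $r$ has order $1/r$. The positive results persist under bounded noise, with an error linear in the noise bound. For unstable plants, nonresonance on the exosystem spectrum alone does not ensure robustness.

We have not determined whether the offset equilibria attract open sets of initial conditions, or how the best constants depend on $T$. The case of plants with poles on the unit circle also remains open.

\appendices

\section{Proof of Lemma~\ref{lem:plan}}\label{app:plan}

Each estimate comes from one comparison plan. The second and third adapt the difference-quotient and Caccioppoli cutoff arguments of elliptic regularity theory.

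Take the current time as zero and write $\sigma_0=\sigma(\chi_0^*)$. Extend every plan $e$ to negative times by repeating $\zeta_0$. Put $\eta_k=\col(Q^{1/2}y_k,R^{1/2}\Delta_k)$, so that $\ell_k=\|\eta_k\|^2$. For $k\ge0$,
\[
\eta_k=(\G e)_k+\tau_k,\qquad(\G e)_k:=\sum_{j\ge0}G_je_{k-j},\qquad\tau_k:=\col\big(Q^{1/2}CA^k(z_0-\pi(\zeta_0)),0\big),
\]
where $G_j$ is the impulse response from $e$ to $\eta$. Stability of $A$ gives $\sum_j(1+j)\|G_j\|\le c$ and $\sum_k\|\tau_k\|^2\le c\sigma_0$. The operator $\G$ annihilates $\mathcal Z$. Hence the periodic extension of $\zeta_0$ satisfies
\begin{equation}\label{eq:periodic}
\|(\G\zeta_0)_k\|\le c\sqrt{\sigma_0}\qquad\text{for all }k.
\end{equation}

\textbf{Step I: the cost bound.} Repeating $\zeta_0$ gives $V_L\le cL\sigma_0$. Now let $\kappa<\infty$. By \eqref{eq:kappa}, there is an admissible $\zeta'\in\mathcal Z$ such that the periodic sequence $\phi=\zeta_0-\zeta'$ has $\|\phi\|\le\kappa\sqrt{\sigma_0}$. Define
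\[
\theta_k=\min\{1,\max\{0,1-k/\kappa\}\},\qquad e_k=\zeta_k'+\theta_k\phi_k.
\]
This plan has the required past and is admissible by convexity. Since $\G\zeta'=0$,
\[
(\G e)_k=\theta_k(\G\zeta_0)_k+\sum_{j\ge0}G_j(\theta_{k-j}-\theta_k)\phi_{k-j}.
\]
By \eqref{eq:periodic}, the first term has $\ell^2$ norm at most $c\sqrt{\kappa\sigma_0}$ on $k\ge0$. The one-step decrements of $\theta$ are at most $1/\kappa$ and sum to one. Therefore $\|\theta_{\cdot-j}-\theta\|_{\ell^2}\le j/\sqrt\kappa$, and the second term has norm at most $c\|\phi\|/\sqrt\kappa\le c\sqrt{\kappa\sigma_0}$. Adding $\tau$ proves \eqref{eq:value}.

\textbf{Step II: the terminal state.} From now on, $e$ is the optimal plan. Every admissible $e'$ with the same past satisfies
\begin{equation}\label{eq:vi}
\sum_{k=0}^{L-1}\big\langle\eta_k,(\G(e'-e))_k\big\rangle\ge0.
\end{equation}
The delayed plan $e_k'=e_{k-T}$ is admissible and has the same past. Write $\hat\eta=\G e$ and $\omega_k=\hat\eta_k-\hat\eta_{k-T}$. Then \eqref{eq:vi} reads $\sum_k\langle\hat\eta_k+\tau_k,\omega_k\rangle\le0$. Using
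\[
2\langle\hat\eta_k,\omega_k\rangle=\|\hat\eta_k\|^2-\|\hat\eta_{k-T}\|^2+\|\omega_k\|^2
\]
and telescoping, we obtain
\[
\sum_{k=L-T}^{L-1}\|\hat\eta_k\|^2+\sum_{k=0}^{L-1}\|\omega_k+\tau_k\|^2\le\sum_{k=-T}^{-1}\|\hat\eta_k\|^2+\sum_{k=0}^{L-1}\|\tau_k\|^2\le c\sigma_0.
\]
Thus the last $T$ values of $\hat\eta$ and all $\omega_k$, $0\le k<L$, have norm at most $c\sqrt{\sigma_0}$.

If $L\ge\nu$, going back at most $\nu$ periods bounds each of the last $\nu$ stage costs by $c\sigma_0$. Then \eqref{eq:obs} gives $\sigma(\chi_L^*)\le c\sigma_0$. If $L<\nu$, the same bound follows by summing \eqref{eq:W} and using \eqref{eq:value}. Every tail of an optimal plan is optimal, and the constant is independent of the horizon and the phase. This proves \eqref{eq:terminal}.

\textbf{Step III: decay with the horizon.} Put $D_0=D+\|z_0\|$ and $\theta_k=\max\{k,0\}/L$. The plan $e_k'=(1-\theta_k^2)e_k$ is admissible because each constraint set contains zero. Moreover,
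\[
(\G(\theta^2e))_k=\theta_k^2\eta_k-\theta_k^2\tau_k+\sum_{j\ge0}G_j(\theta_{k-j}^2-\theta_k^2)e_{k-j}.
\]
We have $|\theta_{k-j}^2-\theta_k^2|\le2j\theta_k/L$, $\|e_k\|\le D$, and $\theta_k\|\tau_k\|\le cD_0/L$. Hence \eqref{eq:vi} and the Cauchy--Schwarz inequality give
\[
\sum_{k<L}\theta_k^2\ell_k\le\frac{cD_0}{L}\sum_{k<L}\theta_k\sqrt{\ell_k}\le\frac{cD_0}{\sqrt L}\Big(\sum_{k<L}\theta_k^2\ell_k\Big)^{1/2}.
\]
It follows that $\sum_{L/2\le k<L}\ell_k\le cD_0^2/L$.

For $L\ge4\nu$, this range contains at least $L/(4\nu)$ disjoint windows of length $\nu$. One of them costs at most $cD_0^2/L^2$. Applying \eqref{eq:obs} to that window and then \eqref{eq:terminal} proves \eqref{eq:decay}. For $L<4\nu$, use \eqref{eq:terminal} and $\sigma_0\le cD_0^2$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:cap}}\label{app:cap}

\textbf{Step I: separation of the phases.} Divide the cost by $Q$, so that $Q=1$. The output $\bar y_0$ is fixed. The input $\bar u_{L-1}$ affects only its own increment, which is zero at the optimum. The remaining cost separates over the residue classes of time modulo $T$. The class of the current time gives the problem
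\begin{equation}\label{eq:class}
\min_{u_0,\dots,u_{K-1}\in\U}\ \sum_{j=0}^{K-1}o_j^2+\|u_j-u_{j-1}\|_R^2,\qquad o_j:=f(u_j)-s(u_j)+s(u_{j-1}),
\end{equation}
where $j$ counts periods and $u_{-1}=u$ is the input applied one period ago. Let $\Phi(u)$ be the optimal $u_0$. The objective is a strongly convex quadratic and the feasible set is fixed, so $\Phi$ is continuous.

\textbf{Step II: proof of \eqref{eq:fejer}.} The argument is modeled on Fej\'er monotonicity of the proximal point method \cite{rockafellar1976}. Put
\[
b=\nabla f-\nabla s,\qquad M=R+bb^\top,\qquad\delta=u_0-u.
\]
Then $o_0=f(u)+b^\top\delta$. The constant plan costs $Kf(u)^2$, so the Cauchy--Schwarz inequality gives $\sum_j|o_j|\le Kf(u)$ at the optimum.

Replace every $u_j$, $j\ge0$, by $u_j+\theta(q-u_j)$. For $j\ge1$, this changes $o_j$ to $(1-\theta)o_j+\theta f(q)$ and multiplies the increment by $1-\theta$. The derivative of \eqref{eq:class} at $\theta=0$ is nonnegative. Discarding its nonpositive quadratic terms gives
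\[
o_0\,b^\top(q-u_0)+\delta^\top R(q-u_0)+f(q)\sum_{j\ge1}o_j\ge0.
\]
Since $b^\top(q-u_0)=f(q)-f(u)-s(q)+s(u)-b^\top\delta$, it follows that
\begin{align*}
\delta^\top M(u_0-q)&\le f(u)\big(b^\top(q-u_0)+Kf(q)\big)\\
&=-f(u)\big(s_*-s(u)\big)-f(u)^2-f(u)\,b^\top\delta.
\end{align*}
Insert this into
\[
\|u_0-q\|_M^2=\|u-q\|_M^2+2\delta^\top M(u_0-q)-\|\delta\|_M^2.
\]
Because $2f(u)^2+2f(u)b^\top\delta+\|\delta\|_M^2\ge(f(u)+b^\top\delta)^2\ge0$, we obtain \eqref{eq:fejer}.

\textbf{Step III: the equilibrium.} The set $\mathbb K$ is compact and convex, and it contains $q$. Let $P_{\mathbb K}$ be the projection onto $\mathbb K$ in the norm $\|\cdot\|_M$. By Brouwer's theorem, $P_{\mathbb K}\circ\Phi$ has a fixed point $u\in\mathbb K$. With $\delta=\Phi(u)-u$, this means that
\[
\delta^\top M(u'-u)\le0\qquad\text{for all }u'\in\mathbb K.
\]
If $s(u)>s_*$, then $u'=u+\theta\delta$ belongs to $\mathbb K$ for small $\theta>0$, so $\delta=0$. If $s(u)=s_*$, the choice $u'=q$ gives
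\[
\|\Phi(u)-q\|_M^2\ge\|u-q\|_M^2+\|\delta\|_M^2,
\]
and \eqref{eq:fejer} again gives $\delta=0$. Thus $\Phi(u)=u$, and the constant input $u$ is a closed-loop equilibrium with output $f(u)$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

The closed-loop state is bounded independently of the noise, since $A$ is Schur and $\U$ is compact. Fix a ball $\mathbb B\subset\R^{mL}$ of positive radius containing $\U^L$. For any plan $\bar u\in\R^{mL}$, let $\hat J(\bar u)$ be the minimum of \eqref{eq:robust} over $(\bar y,g,h)$, ignoring the input constraint. The equality constraints are feasible for every $\bar u$ by \eqref{eq:pe}, so $\hat J$ is a convex quadratic polynomial. We first show that
\begin{equation}\label{eq:uniform}
|\hat J-J|\le c'\eb\quad\text{on }\mathbb B.
\end{equation}

For the upper bound, take $g=H^\dagger\col(x_{t-\iota},\bar u_{[-\iota,L-1]},\M(t-\iota))$, and let $\bar y_{[0,L-1]}$ be the true response. The vector $g$ is bounded, and the required slack satisfies $\|h\|\le c'\eb$. Both regularizers are therefore at most $c'\eb$.

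For the lower bound, take any feasible $(\bar y,g,h)$ and let $\rho$ be the sum of its two regularizers. Since the center is bounded,
\[
\|h\|+\|(\tilde H_y-H_y)g\|\le c'\alpha,\qquad\alpha:=\eb+\sqrt{\eb\rho}.
\]
The sequence $H_yg$ is a plant output for the correct input and exosignal. Its first $\iota$ samples are within $c'\alpha$ of the true past outputs. By observability, all of $H_yg$ is within $c'\alpha$ of the true response, and hence so is $\bar y$. The objective is therefore at least $J(\bar u)-c'\alpha+\rho$, which is at least $J(\bar u)-c'\eb$ by Young's inequality. This proves \eqref{eq:uniform}.

All norms on the finite-dimensional space of quadratic polynomials are equivalent. Thus \eqref{eq:uniform} implies $\|\nabla\hat J-\nabla J\|\le c'\eb$ on $\mathbb B$. Let $\hat u$ and $u^*$ minimize $\hat J$ and $J$ over $\U^L$. Adding their optimality conditions gives
\[
\langle\nabla J(\hat u)-\nabla J(u^*),\hat u-u^*\rangle\le c'\eb\,\|\hat u-u^*\|.
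\]
Strong convexity of $J$ completes the proof. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:burst}}\label{app:burst}

In this proof, $c$ depends only on $L$, $R$, and $\lambda_h$. Let $\varepsilon_0\le1/4$, $\alpha=\eb/2$, and $\delta_t=u_t-u_{t-1}$. Since $n=\iota=2$ and $p=1$, every measured past window is consistent with exactly one plant state. The corresponding current state is $(\hat y,u_{t-1})$, where
\[
\hat y=2\tilde y_{t-1}+\delta_{t-1}=y_t+2\varepsilon_{t-1}.
\]

\textbf{Step I: the response of the controller.} Suppose that
\begin{equation}\label{eq:regime}
|\tilde y_{t-2}|,|\tilde y_{t-1}|\le1,\qquad|\hat y|\le2\alpha,\qquad|\delta_{t-1}|\le\alpha,\qquad u_{t-1}-2\hat y\in\U.
\end{equation}
Let $u^\circ$ be the nominal optimal plan from $(\hat y,u_{t-1})$, and put $\delta^\circ=u_0^\circ-u_{t-1}$. The constant plan $u_{t-1}-2\hat y$ gives the outputs $\hat y,0,0,\dots$ and the two-step increments $\delta_{t-1}-2\hat y,\,-2\hat y,\,0,\dots$. Hence the nominal optimal cost is at most $c\eb^2$. Comparing costs also bounds the next predicted output:
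\begin{equation}\label{eq:deadbeat}
|2\hat y+\delta^\circ|\le\sqrt{R\big((\delta_{t-1}-2\hat y)^2+4\hat y^2\big)}\le|\hat y|+\alpha/3.
\end{equation}

With exact offline data, each pair $(\bar u,h)$ in \eqref{eq:robust} determines $\bar y$ and $\psi:=Hg$. Both are affine in $(\bar u,h)$, with coefficients independent of the offline data. Minimizing over $g$ turns the objective into
\[
J_0(\bar u,h)+\frac{\lambda_h}{\eb}\|h\|^2+\lambda_g\eb\,\|H^\dagger(\psi-Hg_t^{\rm c})\|^2,
\]
where $J_0$ is the cost \eqref{eq:cost} and $J_0(\cdot,0)$ is minimized over $\U^L$ by $u^\circ$.

The vector $H^\dagger\col(0,0,\M(t-2))$ is feasible for the center problem and has zero output. Thus $\|g_t^{\rm c}\|\le\|H^\dagger\|$ for every $\mu>0$. At $(u^\circ,0)$, we have $\|\psi\|\le c$ and $\|\nabla_hJ_0\|\le c\eb$. By \eqref{eq:rich}, the gradient of the last term has norm at most $c\beta\eb$ there.

Let $(\hat u,\hat h)$ be optimal and put $\rho^2=\|\hat u-u^\circ\|^2+\|\hat h\|^2/\eb$. In the expansion of the objective about $(u^\circ,0)$, the input and slack penalties make the quadratic part at least $\rho^2/c$. The linear term of $J_0$ in $\bar u$ is nonnegative by optimality of $u^\circ$. Hence
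\[
0\ge\rho^2/c-c\,\eb^{3/2}\rho-c\beta\eb\rho.
\]
For sufficiently small $\beta$ and $\varepsilon_0$, this gives $\rho\le\alpha/3$. With \eqref{eq:deadbeat}, the applied input satisfies $|2\hat y+\delta_t|\le|\hat y|+2\alpha/3$. In particular, under \eqref{eq:regime},
\begin{equation}\label{eq:authority}
\hat y=2\alpha\ \Longrightarrow\ \delta_t<-\alpha,\qquad\hat y=-2\alpha\ \Longrightarrow\ \delta_t>\alpha.
\end{equation}

\textbf{Step II: drift toward saturation.} Suppose that all outputs up to time $t$ have magnitude at most $\alpha$, that $|\delta_{t-1}|\le\alpha$, and that $|u_{t-1}|\le1-4\alpha$. A noise value with $|\varepsilon_{t-1}|\le3\alpha/2<\eb$ can produce any $\hat y\in[-2\alpha,2\alpha]$, and \eqref{eq:regime} then holds. This noise value does not affect inputs before time $t$, and the optimizer depends continuously on it. By \eqref{eq:authority} and the intermediate value theorem, it can produce any $\delta_t\in[-\alpha,\alpha]$.

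Starting from rest, choose $\delta_0=-\alpha$ and then $\delta_t=\alpha$. Since $y_{t+1}=2y_t+\delta_t$, this keeps $y_t=-\alpha$ for $t\ge1$ while the input increases. Stop at the first $t$ with $u_{t-1}>1-4\alpha$. The choice $\hat y=2\alpha$ still satisfies \eqref{eq:regime} and gives $\delta_t<-\alpha$.

\textbf{Step III: divergence.} The variable $\xi_k=2y_k-u_{k-1}$ obeys $\xi_{k+1}=2\xi_k+u_k$. At the time just constructed,
\[
\xi_{t+1}=-4\alpha+\delta_t-u_{t-1}<-1-\alpha.
\]
For every admissible input, $\xi_{k+1}+1\le2(\xi_k+1)$. Therefore $\xi_k\to-\infty$, and $y_{k+1}=\xi_k+u_k\to-\infty$ as well.

It remains to construct data satisfying \eqref{eq:rich}. Take an experiment that starts at $x=0$ and satisfies \eqref{eq:pe}; a sufficiently long generic input suffices by \cite[Proposition 1]{liu2026}. By controllability, extend it to end at $x=0$ after an even number of steps, and scale its input into $\U$. Let $H_0$ be its data matrix. Repeating this experiment $N$ times gives $HH^\top\succeq NH_0H_0^\top$. Hence $\|H^\dagger\|^2\le\|H_0^\dagger\|^2/N$, and \eqref{eq:rich} holds for large $N$. \hfill$\blacksquare$

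\end{document}
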